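\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=teal,citecolor=brown]{hyperref}
\usepackage{xcolor}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Adaptation Boundary for Confidence Sets
under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under non-interactive $\alpha$-local differential privacy, an
$L^2$-confidence set for a density that is honest over a Besov class of
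regularity $r$ can adapt to a regularity $t\geq r$ exactly when
$t\leq4r/3$. This is a theorem of Khan and Randrianarisoa. We give a
short, self-contained proof of it. Our confidence set uses no adaptive
estimator. It confines each level of wavelet coefficients to the
intersection of two balls, one centred at the empirical mean and one at
zero, and its analysis rests on one variance computation. The
impossibility part is proved at the uniform density alone, with a prior
of constant norm. The construction also improves the logarithmic factor:
its diameter is of order $\{\log(n\alpha^2)/(n\alpha^2)\}^{t/(2t+2)}$ for
every $t\in[r,4r/3]$.
\end{abstract}

\section{Introduction}

In the local model of differential privacy, observations are randomised
by their owners before anyone else sees them. With $n$ individuals and a
bounded privacy level $\alpha$, the best $L^2$-rate for estimating a
density of regularity $t$ is then $(n\alpha^2)^{-t/(2t+2)}$
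\citep{DJW18,BDKS20}. We are concerned with whether a confidence set can
shrink at this rate when $t$ is unknown.

Suppose that coverage is required over all densities of regularity $r$.
Without privacy, the diameter can follow the estimation rate for
$t\in[r,2r]$ and no further \citep{CL06,RV06,BN13}. \citet{KR26}
discovered that non-interactive local privacy shortens this range to
$[r,4r/3]$.

Their proof, the only one we know of, occupies three appendices. For the
positive part, they construct a private thresholding estimator and bound
its risk through a Bernstein inequality. They then estimate its loss on a
second sample by a U-statistic, and invert a variance bound to obtain a
radius. For the negative part, they reduce to testing a composite null.
Their alternatives have amplitudes that depend on truncated eigenvalues
of the channels, and are shown to be far from every smooth density.

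\paragraph{Earlier work used here.}
Our proof invokes no result from the statistical literature, but it
borrows several ideas. Laplace noise was added to wavelet evaluations by
\citet{BDKS20}, and letting each individual report on a single level is a
known device \citep[e.g.][]{CKS19}. In Gaussian models, \citet{Bar04}
uses tests to choose among balls with different centres, and \citet{CL06}
obtain level-by-level bounds of the form \eqref{eq:level} below by block
thresholding. Inner products of two independent sample means are used for
tests and confidence sets by \citet{KR24}. Our lower bound is a
second-moment argument with a channel-dependent prior, like those of
\citet{LLL22} and \citet{KR26}, and we keep the latter's use of Bessel's
inequality and of wavelet localisation. Putting signs of equal size on
the least informative eigenvectors is the idea of \citet{ACT20}, who
treat discrete distributions. Bounding the diameter at a single parameter
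is classical \citep{CL06,RV06}.

\medskip
This note makes two contributions.
\begin{enumerate}
\item \textit{A construction without an adaptive estimator.} At each
level we intersect two confidence balls for the wavelet coefficients. One
is small when the noise is weak, the other when the signal is weak. Their
intersection is no larger than either, so nothing has to be selected or
thresholded, and Chebyshev's inequality is enough. The logarithmic factor
in the diameter drops from a power above $3/2$ to a power below $1/2$.
\item \textit{A direct lower bound.} We dispense with the composite null
and with the eigenvalue-dependent amplitudes. One exponential moment
bound shows both that most alternatives are densities and that their
mixture cannot be detected.
\end{enumerate}
The first is a different route from the original one. The second is a
leaner version of the same method.

\section{Model and assumptions}
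\label{sec:model}

The setting is that of \citet{KR26}. For vectors,
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean.

\paragraph{Locally private observations.}
The data $X_1,\ldots,X_n$ are i.i.d.\ with density $f$ on $[0,1]$. Given
the data, the reports $Z_i\sim Q_i(\cdot\mid X_i)$ are drawn
independently, from known Markov kernels into spaces with countably
generated $\sigma$-fields. We call the reports \emph{non-interactive
$\alpha$-LDP} if $Q_i(A\mid x)\leq e^\alpha Q_i(A\mid x')$ for all
$i,x,x'$ and all measurable $A$. Probability and expectation under $f$
are denoted by $P_f$ and $\E_f$.

\paragraph{Besov classes.}
Fix $S>0$ and the boundary-corrected wavelet basis of \citet{CDV93}, with
regularity above $S$ and initial level $j_0\geq1$. Collect the
$d_0=2^{j_0}$ scaling functions in a vector $\Psi_0$, and the $d_j=2^j$
wavelets of level $j\geq j_0$ in a vector $\Psi_j$. A \emph{level} is an
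element of $\{0,j_0,j_0+1,\ldots\}$, and sums over $j$ run over levels.
We need three standard facts \citep[Section~4.3.5]{GN16}.
\begin{enumerate}
\item[(B1)] The coordinates of the $\Psi_j$ form an orthonormal basis of
$L^2([0,1])$.
\item[(B2)] There is a constant $C_\psi$ with
$\|\Psi_j(x)\|_{\ell^1}\leq C_\psi\sqrt{d_j}$ for all $j$ and $x$.
\item[(B3)] $\int_0^1\Psi_j=0$ for $j\geq j_0$.
\end{enumerate}
With $\beta_j(f)=\int_0^1f\Psi_j\in\mathbb R^{d_j}$, the class of
regularity $t$ is
\[
\Sigma(t)=\Bigl\{f:\ 0\leq f\leq U,\ \ \textstyle\int_0^1f=1,\ \
\|\beta_j(f)\|\leq R2^{-jt}\text{ at every level }j\Bigr\}.
\]
This is the $B^t_{2,\infty}$ class $\Sigma(t,R,U)$ of \citet{KR26}, where
$R\geq1$ and $U>1$. It contains the uniform density $1$, because
$\|\beta_0(1)\|=1$ and $\beta_j(1)=0$ for $j\geq j_0$.

\paragraph{Standing assumptions.}
Regularities belong to $(0,S)$. Besides $R$ and $U$, we fix
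$\gamma\in(0,1)$, $\nu>1$ and $\bar\alpha<\infty$. The privacy level
$\alpha\in(0,\bar\alpha]$ may vary with $n$, and $N=n\alpha^2$ tends to
infinity. The constants in $\lesssim$ and $\asymp$ depend only on the
fixed quantities, the regularities and the basis.

\paragraph{Benchmark rates.}
Put
\[
\delta_n(t)=n^{-t/(2t+1)}\vee N^{-t/(2t+2)},\qquad
\ell_n=\{\log(e+N)\}^{\nu+1/2},\qquad
\eps_n=\frac{\log(e+N)}{N}.
\]
Since $n\geq N/\bar\alpha^2$, we have $\delta_n(t)\asymp N^{-t/(2t+2)}$.

\paragraph{Honest and adaptive confidence sets.}
Let $C_n\subseteq L^2([0,1])$ be a function of the reports, and let
$|C_n|_2$ be its $L^2$-diameter, zero if $C_n$ is empty. Events involving
$C_n$ are assumed measurable. The set is \emph{honest} over $\Sigma(r)$
if $P_f(f\notin C_n)\leq\gamma$ for all $f\in\Sigma(r)$. Its diameter is
\emph{of order} $v_n$ over $\Sigma(t)$ if
$\sup_{f\in\Sigma(t)}P_f(|C_n|_2>M_nv_n)\to0$ whenever $M_n\to\infty$.

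\section{The adaptation boundary}

The result to be proved is Theorem~3.1 of \citet{KR26}.

\begin{thm}[Khan and Randrianarisoa]
\label{thm:main}
Let the standing assumptions hold, and let $\mathcal R\subset(0,S)$ have
minimum $r$.
\begin{enumerate}
\item Suppose that $\mathcal R\subseteq[r,4r/3]$. There are
non-interactive $\alpha$-LDP reports and sets $C_n$, honest over
$\Sigma(r)$ for every $n$, whose diameter is of order $\ell_n\delta_n(t)$
over $\Sigma(t)$ for each $t\in\mathcal R$.
\item Suppose that $\gamma<1/2$ and that some $s\in\mathcal R$ exceeds
$4r/3$. Whatever the non-interactive $\alpha$-LDP reports, sets that are
honest over $\Sigma(r)$ do not have diameter of order $\ell_n\delta_n(s)$
over $\Sigma(s)$.
\end{enumerate}
\end{thm}

The number $4/3$ enters both parts through the equivalence
\begin{equation}
\label{eq:exponents}
\frac{t}{t+1}\leq\frac{4r}{4r+3}\quad\Longleftrightarrow\quad
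t\leq\frac{4r}3 .
\end{equation}
Section~\ref{sec:lower} treats the second statement and
Section~\ref{sec:construction} the first.

\section{The diameter at the uniform density}
\label{sec:lower}

The uniform density lies in every class, so it is enough to show that
honest sets are wide there.

\begin{prop}
\label{prop:lower}
Let $C_n$ be based on non-interactive $\alpha$-LDP reports and honest
over $\Sigma(r)$. If $0<\rho_n=o(N^{-2r/(4r+3)})$, then
\[
\limsup_{n\to\infty}P_1(|C_n|_2<\rho_n)\leq2\gamma .
\]
\end{prop}

The proof is in Appendix~\ref{app:lower}. Privacy bounds the trace of the
information matrix of a wavelet level by a multiple of $N$. If the level
has dimension $L$, half of the eigenvalues are therefore $O(N/L)$, and a
random perturbation of norm $\rho_n$ in the corresponding directions goes
undetected. An honest set must then often contain both $1$ and a
perturbed density.

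Now let $s>4r/3$ and $\rho_n=2\ell_n^2\delta_n(s)$. By
\eqref{eq:exponents}, $\rho_n=o(N^{-2r/(4r+3)})$. If honest sets had
diameter of order $\ell_n\delta_n(s)$ over $\Sigma(s)$, the choice
$M_n=\ell_n$ would give $P_1(|C_n|_2<\rho_n)\to1$. For $\gamma<1/2$,
Proposition~\ref{prop:lower} excludes this, and the second statement of
Theorem~\ref{thm:main} follows.

\section{The construction}
\label{sec:construction}

Let $J$ be the least integer above $j_0$ with
$2^J\geq\eps_n^{-2/(4r+3)}$. There are at most $J$ levels $j<J$, and
$\sum_{j<J}d_j=2^J$. Assign to each of these levels two groups of
$m=\lfloor n/(2J)\rfloor$ individuals, all groups being disjoint. Anyone
left over reports a constant. If $m=0$, we simply take $C_n=\Sigma(r)$.

Otherwise, an individual assigned to level $j$ reports
\begin{equation}
\label{eq:release}
Z_i=\Psi_j(X_i)+\frac{2C_\psi\sqrt{d_j}}{\alpha}\,W_i,
\end{equation}
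where the coordinates of $W_i$ are independent with density $e^{-|w|}/2$.
Let $A_j$ and $B_j$ be the average reports of the two groups. They are
independent unbiased estimators of $\beta_j(f)$. Put
\[
\sigma_j^2=\frac{U+8C_\psi^2d_j/\alpha^2}{m},\qquad
\tau_j=\frac4\gamma\,2^{J/2}\sigma_j^2 ,
\]
and let $D_j$ be the set of $x\in\mathbb R^{d_j}$ such that
\begin{equation}
\label{eq:balls}
\Bigl\|x-\frac{A_j+B_j}2\Bigr\|^2\leq\frac{\|A_j-B_j\|^2}4+\tau_j
\qquad\text{and}\qquad
\|x\|^2\leq2\langle A_j,B_j\rangle+2\tau_j .
\end{equation}
The confidence set is
\[
C_n=\{h\in\Sigma(r):\ \beta_j(h)\in D_j\text{ at every level }j<J\}.
\]
Up to the margin $\tau_j$, the first ball in \eqref{eq:balls} has the
size of the noise, and the second has the size of $\beta_j(f)$. For a
smooth density, the first is the useful one at coarse levels and the
second at fine levels. The level at which they trade places depends on
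the unknown regularity, but the intersection does not require us to know
it.

\begin{thm}
\label{thm:upper}
These reports are non-interactive $\alpha$-LDP, and $C_n$ is honest over
$\Sigma(r)$ for every $n$. For each $t\in[r,S)$ and all large $n$,
\[
\sup_{f\in\Sigma(t)}\E_f|C_n|_2^2\lesssim
\eps_n^{t/(t+1)}+\eps_n^{4r/(4r+3)} .
\]
\end{thm}

Appendix~\ref{app:upper} contains the proof. When $t\leq4r/3$, the first
term dominates by \eqref{eq:exponents}, and
\[
\eps_n^{t/(t+1)}\leq\log(e+N)\,N^{-t/(t+1)}\leq\ell_n^2\delta_n(t)^2 .
\]
Markov's inequality then gives the first statement of
Theorem~\ref{thm:main}.

\section{Discussion}

Theorem~\ref{thm:upper} gives diameter of order $\eps_n^{t/(2t+2)}$
throughout $[r,4r/3]$, endpoint included. \citet{KR26} leave open whether
their factor $\ell_n$ is necessary. We see that it can be lowered to
$\{\log(e+N)\}^{t/(2t+2)}$. For fixed $\alpha$, the resulting rate is the
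one that \citet[Corollary~2.2]{CCV25} identify as optimal for adaptive
locally private estimation. Their lower bound concerns mean squared
error, and we do not prove its counterpart for confidence sets.

We have treated only the adaptation boundary. For adaptation beyond it,
after the rough densities close to the smooth class have been removed, we
refer to \citet[Section~6]{KR26}.

\appendix

\section{Confidence set based on two balls per level}
\label{app:upper}

We establish Theorem~\ref{thm:upper}, starting with the one moment
computation it needs.

\subsection{Moments of an inner product}

\begin{lem}
\label{lem:inner}
Let $A,B\in\mathbb R^d$ be independent, each with mean $\beta$ and
covariance at most $\sigma^2I$. Then $\E\langle A,B\rangle=\|\beta\|^2$,
\[
\E\langle A-\beta,B-\beta\rangle^2\leq d\sigma^4,\qquad
\Var\langle A,B\rangle\leq2\sigma^2\|\beta\|^2+d\sigma^4,
\]
and $\E|\langle A,B\rangle|\leq\|\beta\|^2+\sqrt d\,\sigma^2$.
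\end{lem}

\begin{proof}
Let $a=A-\beta$ and $b=B-\beta$. Conditioning on $b$ gives
$\E\langle a,b\rangle^2\leq\sigma^2\E\|b\|^2\leq d\sigma^4$. In
\[
\langle A,B\rangle-\|\beta\|^2
=\langle a,\beta\rangle+\langle b,\beta\rangle+\langle a,b\rangle,
\]
the three terms on the right are centred and uncorrelated, which yields
the mean and the variance bound. The last claim follows from
$\E\langle A,B\rangle^2\leq\|\beta\|^4+2\sigma^2\|\beta\|^2+d\sigma^4
\leq(\|\beta\|^2+\sqrt d\,\sigma^2)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Privacy and honesty are trivial if $m=0$. This case does not occur for
large $n$, because $J\lesssim\log(e+N)=o(n)$. Assume then that $m\geq1$,
so that $m\geq n/(4J)$.

\paragraph{Privacy.}
By (B2), $\|\Psi_j(x)-\Psi_j(x')\|_{\ell^1}\leq2C_\psi\sqrt{d_j}$. Hence
the log-density of the report \eqref{eq:release} changes by at most
$\alpha$ when $X_i$ moves from $x$ to $x'$.

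\paragraph{Honesty.}
Let $f\in\Sigma(r)$ and write $\beta_j=\beta_j(f)$. For a unit vector
$u$, (B1) and $f\leq U$ give $\E_f\langle u,\Psi_j(X_i)\rangle^2\leq U$.
The noise in \eqref{eq:release} has covariance
$8C_\psi^2d_j\alpha^{-2}I$. Thus Lemma~\ref{lem:inner} applies to $A_j$
and $B_j$ with $\sigma=\sigma_j$.

The first inequality in \eqref{eq:balls} is the same as
$\langle A_j-x,B_j-x\rangle\leq\tau_j$. By Chebyshev's inequality, it
fails at $x=\beta_j$ with probability at most $d_j\sigma_j^4/\tau_j^2$.
The second fails at $x=\beta_j$ only if $\langle A_j,B_j\rangle$ is more
than $\|\beta_j\|^2/2+\tau_j$ below its mean. This has probability at
most
\[
\frac{2\sigma_j^2\|\beta_j\|^2+d_j\sigma_j^4}{(\|\beta_j\|^2/2+\tau_j)^2}
\leq\frac{\sigma_j^2}{\tau_j}+\frac{d_j\sigma_j^4}{\tau_j^2},
\]
since the denominator is at least $2\|\beta_j\|^2\tau_j$ and at least
$\tau_j^2$. Summing over the levels, with $\sum_{j<J}d_j=2^J$ and
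$J\leq2\cdot2^{J/2}$, we get
\[
P_f(f\notin C_n)
\leq\sum_{j<J}\Bigl(\frac{\sigma_j^2}{\tau_j}
+\frac{2d_j\sigma_j^4}{\tau_j^2}\Bigr)
\leq\frac{\gamma J}{4\cdot2^{J/2}}+\frac{\gamma^2}8\leq\gamma .
\]

\paragraph{Diameter.}
Let $f\in\Sigma(t)$. The set $D_j$ lies in each of the two balls, so
\[
\diam(D_j)^2\leq\min\bigl\{\|A_j-B_j\|^2+4\tau_j,\
8|\langle A_j,B_j\rangle|+8\tau_j\bigr\}.
\]
We have $\E_f\|A_j-B_j\|^2\leq2d_j\sigma_j^2$. Also
$\E_f|\langle A_j,B_j\rangle|\leq\|\beta_j\|^2+\tau_j$, by
Lemma~\ref{lem:inner} and $d_j\leq2^J$. Therefore
\begin{equation}
\label{eq:level}
\E_f\diam(D_j)^2\leq8\min\{d_j\sigma_j^2,\|\beta_j\|^2\}+16\tau_j .
\end{equation}
By Parseval's identity and $C_n\subseteq\Sigma(r)$,
\[
|C_n|_2^2\leq\sum_{j<J}\diam(D_j)^2+4R^2\sum_{j\geq J}4^{-jr}.
\]
From $\alpha\leq\bar\alpha$ and $m\geq n/(4J)$ we obtain
$\sigma_j^2\lesssim2^jJ/N\lesssim2^j\eps_n$. Hence
\[
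\E_f|C_n|_2^2\lesssim\sum_j\min\{4^j\eps_n,4^{-jt}\}
+2^{3J/2}\eps_n+4^{-Jr}.
\]
Splitting the sum at $4^j=\eps_n^{-1/(t+1)}$ leaves two geometric series,
each $\lesssim\eps_n^{t/(t+1)}$. For large $n$ we have
$2^J\asymp\eps_n^{-2/(4r+3)}$, so both remaining terms are of order
$\eps_n^{4r/(4r+3)}$. \qed

\section{Lower bound at the uniform density}
\label{app:lower}

We establish Proposition~\ref{prop:lower}. Write $\rho=\rho_n$, which
tends to zero, and let $L=2^j$ be the power of two with
$\rho^{-1/r}/2<L\leq\rho^{-1/r}$. Take $n$ so large that $j\geq j_0$. For
$\theta\in\mathbb R^L$, put $f_\theta=1+\langle\theta,\Psi_j\rangle$.

\subsection{The information matrix and the prior}

Let $\mu_i=\int_0^1Q_i(\cdot\mid x)\,dx$, the law of $Z_i$ under $P_1$.
Privacy gives $e^{-\alpha}\mu_i\leq Q_i(\cdot\mid x)\leq e^\alpha\mu_i$.
So $Q_i(\cdot\mid x)$ has a $\mu_i$-density $q_i(\cdot\mid x)$ with
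values in $[e^{-\alpha},e^\alpha]$, which can be chosen jointly
measurable because the output $\sigma$-field is countably generated.
Define
\[
T_i(z)=\int_0^1\{q_i(z\mid x)-1\}\Psi_j(x)\,dx,\qquad
H_i=\int T_iT_i^\top d\mu_i,\qquad H=\sum_{i=1}^nH_i .
\]
By Fubini's theorem, $\int T_i\,d\mu_i=0$, and
$\int_0^1q_i(z\mid x)\,dx=1$ for $\mu_i$-almost every $z$. With (B3), the
latter shows that $Z_i$ has $\mu_i$-density $1+\langle\theta,T_i\rangle$
under $f_\theta$, whenever $f_\theta$ is a density. Bessel's inequality
gives $\|T_i(z)\|\leq e^\alpha-1\leq e^{\bar\alpha}\alpha$, so that
$\tr H\lesssim N$.

The $L/2$ smallest eigenvalues of the positive semidefinite matrix $H$
are at most $2\tr H/L$. Let $u_1,\ldots,u_{L/2}$ be orthonormal
eigenvectors for them. Our prior $\pi$ is the law of
\[
\theta=\rho\sqrt{2/L}\,\sum_{k=1}^{L/2}\omega_ku_k,
\]
where the $\omega_k$ are independent uniform signs. Every such $\theta$
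has $\|\theta\|=\rho$ and $\|H\theta\|\leq2\rho\tr H/L$. Since
$\cosh y\leq e^{y^2/2}$,
\begin{equation}
\label{eq:mgf}
\E_\pi e^{\langle v,\theta\rangle}
=\prod_{k=1}^{L/2}\cosh\bigl(\rho\sqrt{2/L}\,\langle v,u_k\rangle\bigr)
\leq e^{\rho^2\|v\|^2/L},\qquad v\in\mathbb R^L.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Validity of the alternatives.}
Let $c=\min\{1,U-1\}/C_\psi$, and let $G$ be the set of $\theta$ in the
support of $\pi$ with $\sqrt L\max_k|\theta_k|\leq c$. For $\theta\in G$,
(B2) gives $0\leq f_\theta\leq U$ and (B3) gives $\int_0^1f_\theta=1$.
The coefficients of $f_\theta$ differ from those of $1$ only at level
$j$, where their norm is $\rho\leq2^{-jr}$. Hence $f_\theta\in\Sigma(r)$.
Apply \eqref{eq:mgf} with $v=\pm\sqrt L\,e_k/\rho$, for each coordinate
vector $e_k$. Markov's inequality and a union bound give
\[
\pi(G^c)\leq2Le^{1-c/\rho}\leq2\rho^{-1/r}e^{1-c/\rho}\to0 .
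\]

\paragraph{Second moment.}
Put
\[
\mathcal L=\E_\pi\Bigl[\1_G(\theta)\prod_{i=1}^n
\{1+\langle\theta,T_i(Z_i)\rangle\}\Bigr],
\]
so that $\E_1\mathcal L=\pi(G)\to1$. For $\theta,\theta'\in G$,
\[
0\leq\int(1+\langle\theta,T_i\rangle)(1+\langle\theta',T_i\rangle)\,d\mu_i
=1+\langle H_i\theta',\theta\rangle\leq e^{\langle H_i\theta',\theta\rangle}.
\]
Multiply over $i$, using the independence of the reports, and apply
\eqref{eq:mgf} with $v=H\theta'$. This gives
\[
\E_1\mathcal L^2\leq\E_{\pi\otimes\pi}e^{\langle H\theta',\theta\rangle}
\leq\exp\Bigl\{\frac{4\rho^4(\tr H)^2}{L^3}\Bigr\}.
\]
The exponent is $\lesssim N^2\rho^{(4r+3)/r}$, which tends to zero by the
assumption on $\rho$. Thus $\E_1(\mathcal L-1)^2\to0$, and so
$\E_1|\mathcal L-1|\to0$.

\paragraph{Conclusion.}
Let $F$ be the event that $1\in C_n$ and $|C_n|_2<\rho$. For
$\theta\in G$ we have $\|f_\theta-1\|_2=\rho$, so $F$ implies
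$f_\theta\notin C_n$, and honesty gives $P_{f_\theta}(F)\leq\gamma$.
Consequently
\[
P_1(F)\leq\E_1[\mathcal L\1_F]+\E_1|\mathcal L-1|
=\E_\pi[\1_G(\theta)P_{f_\theta}(F)]+o(1)\leq\gamma+o(1).
\]
Finally, honesty at the uniform density yields
\[
P_1(|C_n|_2<\rho)\leq P_1(F)+P_1(1\notin C_n)\leq2\gamma+o(1),
\]
as claimed. \qed

\end{document}
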